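\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Oc}{{\mathcal O}}
\newcommand{\Fb}{\bm{\mathcal F}}
\newcommand{\av}{{\bf a}}
\newcommand{\bv}{{\bf b}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Bm}{{\bf B}}
\newcommand{\tauv}{\bm{\tau}}

\begin{document}

\title{A Data-Processing Proof of the Guarantee for\\ Greedy Task Assignment in Crowd Work Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theoretical result of Tarable, Nordio, Leonardi and Ajmone Marsan on crowd work systems: under a total budget and individual load limits, greedy task assignment collects at least half of the largest achievable mutual information. We imagine that the greedy allocation and an optimal one are both executed on the same tasks, with independent errors. We find that: i) by a single entropy estimate, the loss of the greedy allocation is at most the mutual information between the two sets of answers; ii) the factor $1/2$ is then the data processing inequality; iii) this factor is tight, but the same estimate improves it for noisy workers. The matroid and submodularity properties, from which the guarantee was originally deduced, are no longer needed as intermediate results. We prove them too, so that the whole of the original statement is recovered.
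\end{abstract}

\section{Introduction}

In a microtask-based crowd work system, a \emph{requester} pays \emph{workers} for \emph{answers} to many small \emph{tasks}. Answers can be wrong, so it is useful to buy several for each task. Money is limited, however, and so is the time of the reliable workers. A requester who knows the workers' reputations must therefore decide whom to ask about what.

Tarable, Nordio, Leonardi and Ajmone Marsan~\cite{TNLM}, extending~\cite{Earnest}, measure an allocation by the mutual information between the answers and the true task values. They show that this objective is monotone and submodular, that the feasible allocations form a matroid, and that the greedy algorithm consequently attains half of the optimum. This paper is concerned with the proof of that theorem. The decision rules and simulations of~\cite{TNLM} are outside its scope, as are the general results on NP-hardness and local search that~\cite{TNLM} quotes from the literature.

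\subsection{Previous work}

In~\cite{TNLM}, the matroid axioms are checked directly, submodularity is obtained from several applications of the chain rule, and the analysis of the greedy algorithm is cited. A shorter proof of submodularity had been given by Krause and Guestrin~\cite[Prop.~2, Cor.~4]{KG}: for conditionally independent observations, mutual information is a joint entropy minus an additive function. Their identity is also our starting point.

The factor $1/2$ for monotone submodular functions on a matroid is due to Fisher, Nemhauser and Wolsey~\cite{FNW}. The shortest proofs known to us are of two kinds. The first orders an optimal basis so that its $i$-th element is available at the $i$-th greedy step, and then uses submodularity to bound the value of the union of the greedy and optimal solutions; see~\cite{CCPV}, and~\cite[Lemma~4.2]{Zhang} for a recent statement of the ordering lemma. The second turns the optimal solution into the greedy one through a sequence of intermediate bases, using an exchange lemma and bounding the loss at every exchange; see~\cite{Sakaue}, which treats a wider class of functions.

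The closest earlier argument is that of Williams, Fisher and Willsky~\cite{WFW}, who prove a factor $1/2$ for mutual information when groups of observations are visited in a prescribed order. They also adjoin the greedy observations to the optimal ones, and then apply the chain rule and submodularity. In the present problem the algorithm itself decides the order of the workers and their shares of the budget.

\subsection{Our contribution}

A complete proof along the known lines has four stages: the matroid axioms, an ordering or exchange lemma derived from them, submodularity, and an estimate on the union or on the intermediate bases. Ours has two. An explicit numbering, made once and without induction, replaces the first two stages. A second, independent set of answers replaces the last two by
\[
\text{optimum}-\text{greedy}\ \le\ I(\Am;\Bm)\ \le\ \text{greedy},
\]
where $\Am$ and $\Bm$ are the answers to the greedy and the optimal allocation. The only inequality from information theory that we use is that conditioning does not increase entropy.

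In summary:
\begin{itemize}
\item the guarantee is proved for all error probabilities, loads, budgets and tie-breaking rules, and the whole proof is Appendix~\ref{app:greedy} together with identities \eqref{eq:phi} and \eqref{eq:gain};
\item the middle term $I(\Am;\Bm)$ makes the statement stronger, and gives a better factor for noisy workers;
\item the two structural propositions of~\cite{TNLM} are proved in a few lines each, but are not invoked in the proof of the guarantee.
\end{itemize}

We claim no novelty for the proofs of those two propositions. The idea of charging each optimal assignment to a greedy step belongs to~\cite{FNW}, and the conditioning inequality is the same fact that underlies submodularity in~\cite{KG}. What we have not seen elsewhere is the bound by $I(\Am;\Bm)$ and the resulting derivation of the factor $1/2$ from data processing. The shortcut is specific to mutual information and to constraints of the present form; it does not reprove the general theorem of~\cite{FNW}.

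\section{System Assumptions}

We use the model of~\cite{TNLM}. There are $T$ tasks, whose values $\tauv=(\tau_1,\dots,\tau_T)$ are independent and uniform on $\{\pm1\}$, and $W$ workers. An \emph{assignment} is a pair $e=(t,w)$ of a task and a worker, and $\Oc$ is the set of all $TW$ assignments. The answer $a_e$ equals $-\tau_t$ with probability $p_{tw}\in[0,1/2]$, and $\tau_t$ otherwise. Errors are independent of each other and of $\tauv$.

An \emph{allocation} is a set $\Gc\subseteq\Oc$, and $\av(\Gc)=(a_e)_{e\in\Gc}$ denotes its answers. Given nonnegative integers $C,r_1,\dots,r_W$, the allocation is \emph{feasible} if
\begin{itemize}
\item it contains at most $C$ assignments, and
\item it contains at most $r_w$ assignments of each worker $w$.
\end{itemize}
Worker $w$ is \emph{full} in $\Gc$ if $\Gc$ contains exactly $r_w$ assignments of $w$.

\medskip
\noindent{\bf Remark 1.} The optimization in~\cite{TNLM} takes $p_{tw}$ to be the error probability $\pi_{tk}$ of the reputation class $k$ containing $w$. This is a special case of the above, so classes are not needed in what follows.

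\section{Problem Formulation}

\subsection{Optimal allocation}

Let $\Fb$ be the family of feasible allocations. The requester wants to maximize an objective $\Phi$ over $\Fb$. We call an allocation \emph{maximal} if it is maximal in $\Fb$ under inclusion. The first part of the result of~\cite{TNLM} describes the constraints.

\begin{proposition}\label{prop:matroid}
The family $\Fb$ is a matroid, and all maximal allocations have the same size.
\end{proposition}

See Appendix~\ref{app:matroid} for the definition and the proof.

\subsection{Overall mutual information}

The objective, called $\Phi_3$ in~\cite{TNLM}, is
\[
\Phi(\Gc)=I(\av(\Gc);\tauv).
\]
Here $I(X;Y)=H(X)-H(X|Y)=H(Y)-H(Y|X)$, and $H$ is entropy in bits~\cite{CT}. For $e=(t,w)$ put $h_e=H_b(p_{tw})$, where $H_b$ is the binary entropy function. Since the answers are independent given $\tauv$, we have, as in~\cite{KG},
\begin{equation}\label{eq:phi}
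\Phi(\Gc)=H(\av(\Gc))-\sum_{e\in\Gc}h_e .
\end{equation}
The \emph{gain} $\Delta(e|\Gc)=\Phi(\Gc\cup\{e\})-\Phi(\Gc)$ of an assignment $e\notin\Gc$ is therefore
\begin{equation}\label{eq:gain}
\Delta(e|\Gc)=H(a_e\,|\,\av(\Gc))-h_e .
\end{equation}

A set function is \emph{monotone} if its gains are nonnegative, and \emph{submodular} if they do not increase when $\Gc$ grows. The second part of the result of~\cite{TNLM} is the following.

\begin{proposition}\label{prop:sub}
The function $\Phi$ is monotone and submodular. So is the information about a single task, as a function of the allocation for that task.
\end{proposition}

The proof, which is that of~\cite{KG}, is in Appendix~\ref{app:sub}.

\section{Allocation Strategy}

\subsection{Greedy task assignment}

Set $\Gc_0=\emptyset$. An assignment $e$ is \emph{eligible} at step $i$ if $e\notin\Gc_{i-1}$ and $\Gc_{i-1}\cup\{e\}\in\Fb$. As long as there are eligible assignments, the greedy algorithm picks one of largest gain $\Delta(e|\Gc_{i-1})$, calls it $g_i$, and sets $\Gc_i=\Gc_{i-1}\cup\{g_i\}$. Ties are broken arbitrarily. The output is a maximal allocation.

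\subsection{Performance guarantee}

Let $\Gc$ be the greedy output, with answers $\Am=\av(\Gc)$, and let $\Ec$ be any maximal allocation. Imagine that a second requester executes $\Ec$ on the same task values $\tauv$, with \emph{fresh, independent errors}, even on the assignments that $\Ec$ shares with $\Gc$. Let $\Bm$ be the answers she receives, so that $I(\Bm;\tauv)=\Phi(\Ec)$. This experiment serves only the analysis and adds no assumption to the model.

\begin{proposition}[Greedy guarantee]\label{prop:main}
For every maximal allocation $\Ec$,
\begin{equation}\label{eq:main}
\Phi(\Ec)-\Phi(\Gc)\ \le\ I(\Am;\Bm)\ \le\ \Phi(\Gc).
\end{equation}
In particular, $\Phi(\Gc)\ge\frac12\max_{\Hc\in\Fb}\Phi(\Hc)$.
\end{proposition}

The proof is in Appendix~\ref{app:greedy}. In words, the second requester's information has two parts. The part she shares with the first requester passes through $\tauv$, so it is at most $\Phi(\Gc)$. The rest is also at most $\Phi(\Gc)$, because her questions were candidates at distinct greedy steps.

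\medskip
\noindent{\bf Remark 2.} The proof uses only that the answers are independent given $\tauv$. With $h_e=H(a_e|\tauv)$, it applies unchanged to multiple-choice tasks, correlated task values and asymmetric errors.

\section{Results in Two Scenarios}

This section is not needed for the guarantee. It shows when the factor $1/2$ can be improved.

\subsection{Scenario 1: nearly perfect answers}

The usual bad example for the greedy algorithm can be realized in this model. Let $T=W=C=2$, $r_1=r_2=1$, and
\[
p_{11}=0,\qquad p_{12}=p_{21}=\delta,\qquad p_{22}=\tfrac12,
\]
with $0<\delta<1/2$. The algorithm must first choose $(1,1)$, gaining one bit. Worker 2 then has nothing to add on either task, so $\Phi(\Gc)=1$. The allocation $\{(1,2),(2,1)\}$ has value $2-2H_b(\delta)$, which tends to $2$ as $\delta\to0$. Hence no constant larger than $1/2$ holds for all instances, whatever the tie-breaking rule.

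\subsection{Scenario 2: noisy answers}

Noise strengthens the second inequality in~\eqref{eq:main}.

\begin{proposition}\label{prop:noise}
Let $\Ec$ be a maximal allocation, and let
\[
\varepsilon=\min_t\prod_{w:(t,w)\in\Ec}2p_{tw},
\]
an empty product being $1$. Then $\Phi(\Gc)\ge\Phi(\Ec)/(2-\varepsilon)$.
\end{proposition}

The proof is in Appendix~\ref{app:noise}. For example, suppose that all $p_{tw}\ge0.3$ and that some maximal optimal allocation uses at most two workers per task. Then $\varepsilon\ge0.36$, and the factor exceeds $0.6$. The bound has the same form as the curvature bound of Conforti and Cornu\'ejols~\cite{CC}.

\section{Concluding Remarks}

We have derived the guarantee of~\cite{TNLM} by comparing the answers of two requesters who work on the same tasks. The comparison shows that:
\begin{itemize}
\item the greedy algorithm loses no more than the information its answers share with those of an optimal allocation;
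\item the factor $1/2$ comes from bounding this shared information by data processing, and any stronger data processing inequality gives a better factor.
\end{itemize}
We have not determined the exact worst-case factor when all error probabilities exceed a given positive constant.

\appendices

\section{Matroids and Proof of Proposition~\ref{prop:matroid}}\label{app:matroid}

A nonempty family of subsets of $\Oc$ is a matroid if it is closed under taking subsets and, whenever two members satisfy $|\Hc|<|\Gc|$, some element of $\Gc\setminus\Hc$ can be added to $\Hc$ without leaving the family. Only the last condition needs an argument.

Let $\Sc\subseteq\Oc$ contain $s_w$ assignments of worker $w$. A feasible subset of $\Sc$ has at most
\[
\min\Big\{C,\ \sum_w\min(r_w,s_w)\Big\}
\]
elements. If it has fewer, it is under budget and some worker has fewer than $\min(r_w,s_w)$ assignments in it, so it can be enlarged within $\Sc$. Taking $\Sc=\Gc\cup\Hc$ gives the matroid condition. Taking $\Sc=\Oc$ gives the common size of the maximal allocations. \hfill$\blacksquare$

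\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

Conditioning does not increase entropy. Thus \eqref{eq:gain} does not increase when $\Gc$ grows, and it is at least $H(a_e\,|\,\av(\Gc),\tauv)-h_e=0$. The statement for a single task is the case $T=1$. \hfill$\blacksquare$

\section{Proof of the Greedy Guarantee}\label{app:greedy}

\emph{Numbering.} A maximal allocation either spends the whole budget or gives every worker $\min(r_w,T)$ tasks. So $\Ec$ and $\Gc=\{g_1,\dots,g_n\}$ both have $n=\min\{C,\sum_w\min(r_w,T)\}$ elements. Number the elements of $\Ec$ as $e_1,\dots,e_n$ by applying the following rules in order.
\begin{enumerate}
\item An assignment that also lies in $\Gc$ keeps its index from $\Gc$.
\item Any other assignment of a worker $w$ who is full in $\Gc$ takes an unused index $i$ such that $g_i$ is an assignment of $w$. This is possible because $\Gc$ has $r_w$ assignments of $w$ and $\Ec$ has at most $r_w$.
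\item The remaining assignments take the remaining indices.
\end{enumerate}
Then $e_i$ is eligible at step $i$. Indeed, $i\le C$; the assignment $e_i$ either equals $g_i$ or lies outside $\Gc$; and its worker either is about to receive $g_i$ or is never full.

\medskip
\emph{Entropy estimate.} Let $b_i$ be the second requester's answer to $e_i$. By \eqref{eq:phi} and $I(\Am;\Bm)=H(\Bm)-H(\Bm|\Am)$,
\begin{align*}
\Phi(\Ec)-I(\Am;\Bm)
&=H(\Bm|\Am)-\sum_{i=1}^n h_{e_i}\\
&\stackrel{(a)}{\le}\sum_{i=1}^n\big[H(b_i\,|\,\av(\Gc_{i-1}))-h_{e_i}\big]\\
&\stackrel{(b)}{\le}\sum_{i=1}^n\Delta(g_i|\Gc_{i-1})=\Phi(\Gc).
\end{align*}
In $(a)$ we write $H(\Bm|\Am)=\sum_iH(b_i|\Am,b_1,\dots,b_{i-1})$ and keep only $\av(\Gc_{i-1})$ in the conditioning. For $(b)$, since $e_i\notin\Gc_{i-1}$, the pairs $(b_i,\av(\Gc_{i-1}))$ and $(a_{e_i},\av(\Gc_{i-1}))$ have the same law. By~\eqref{eq:gain}, the $i$-th bracket is then the gain of the eligible assignment $e_i$, which is at most that of $g_i$. This proves the first inequality in~\eqref{eq:main}.

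The second is data processing. As $\Am$ and $\Bm$ are independent given $\tauv$, we have $H(\Am|\Bm)\ge H(\Am|\Bm,\tauv)=H(\Am|\tauv)$, that is, $I(\Am;\Bm)\le\Phi(\Gc)$.

Finally, extra answers cannot increase the conditional entropy of $\tauv$, so some optimal allocation is maximal. Taking it as $\Ec$ gives the factor $1/2$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We use the standard comparison with an erasure channel (see, e.g.,~\cite{PW}). Generate the answers in $\Bm$ independently given $\tauv$ as follows: the answer to $(t,w)$ is a fair coin with probability $2p_{tw}$, and is $\tau_t$ otherwise. Its error probability is $p_{tw}$, as required.

Let $\av_t$ and $\bv_t$ be the parts of $\Am$ and $\Bm$ that concern task $t$. Put $z_t=0$ if every entry of $\bv_t$ came from a coin, and $z_t=1$ otherwise. Then $z_t$ is independent of $(\tau_t,\av_t)$ and vanishes with probability at least $\varepsilon$. Given $z_t=0$, the vectors $\av_t$ and $\bv_t$ are independent. Given $z_t=1$, data processing through $\tau_t$ applies. Hence
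\begin{align*}
I(\av_t;\bv_t)&\le I(\av_t;\bv_t,z_t)=I(\av_t;\bv_t\,|\,z_t)\\
&\le(1-\varepsilon)\,I(\av_t;\tau_t).
\end{align*}
The triples $(\tau_t,\av_t,\bv_t)$ are independent across tasks, so summing over $t$ gives $I(\Am;\Bm)\le(1-\varepsilon)\Phi(\Gc)$. The first inequality in~\eqref{eq:main} now yields $\Phi(\Ec)\le(2-\varepsilon)\Phi(\Gc)$. \hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{TNLM} A.~Tarable, A.~Nordio, E.~Leonardi, and M.~Ajmone Marsan, ``The importance of worker reputation information in microtask-based crowd work systems,'' arXiv:1605.08261, 2016.

\bibitem{Earnest} A.~Tarable, A.~Nordio, E.~Leonardi, and M.~Ajmone Marsan, ``The importance of being earnest in crowdsourcing systems,'' in \emph{Proc. IEEE INFOCOM}, 2015; arXiv:1411.7960.

\bibitem{KG} A.~Krause and C.~Guestrin, ``Near-optimal nonmyopic value of information in graphical models,'' in \emph{Proc. UAI}, 2005; arXiv:1207.1394.

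\bibitem{FNW} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Programming Studies}, vol.~8, pp.~73--87, 1978.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, pp.~1740--1766, 2011.

\bibitem{Zhang} Q.~Zhang, S.~Fu, S.~Chen, C.~Qian, and D.~Tao, ``When weak submodularity meets matroids: How does standard greedy behave?'' arXiv:2610.26967, 2026.

\bibitem{Sakaue} S.~Sakaue, ``On maximizing a monotone $k$-submodular function subject to a matroid constraint,'' arXiv:1607.07957, 2016.

\bibitem{WFW} J.~L. Williams, J.~W. Fisher III, and A.~S. Willsky, ``Performance guarantees for information theoretic active inference,'' in \emph{Proc. AISTATS}, PMLR vol.~2, pp.~620--627, 2007.

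\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{CC} M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Appl. Math.}, vol.~7, no.~3, pp.~251--274, 1984.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.

\end{thebibliography}

\end{document}
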